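# Bandwidth Limits on Distributed Monitoring of Robot Swarms with Swarm Signal Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the smallest robustness margin that $N$ robots of speed $u_{\max}$ can resolve when they monitor a Swarm Signal Temporal Logic (SwarmSTL) formula by randomized gossip with $B$-bit messages. We define the *bottleneck number* $\Gamma$ of the network, which adds the contributions of disjoint groups of agents in quadrature. On every connected network, every monitor for a single "always" formula on the centroid needs a margin $\Omega(u_{\max}\Gamma/(B\sqrt{\log N}))$, provided the workspace is wide enough and $B$ is at most a small multiple of $\Gamma$. This holds for every delay and every window length. The proof rests on a tight multiparty communication bound for detecting one large coordinate in a sum of vectors. We also construct a monitor that attains the bound up to logarithmic factors when the delay and the window are polynomially long. In this regime, a planar grid monitors as accurately as a complete graph, while another network with the grid's spectral gap and diameter, up to constants, is polynomially worse.

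## I. INTRODUCTION

Requirements on a robot swarm often concern collective features, such as the position of its centroid. No agent observes these features, so the agents must communicate to learn whether a requirement holds. The quality of a distributed monitor can be measured by its *margin*: how robustly a formula must be satisfied or violated before the verdict can be trusted.

Yan and Julius [1] monitor SwarmSTL formulas [2] by combining a Kalman filter with randomized gossip [3]. For the centroid, their error bound tends to

$$\rho_\infty=\frac{\sqrt{2N}\,u_{\max}}{1-\lambda_2},\tag{1}$$

where $\lambda_2$ is the second eigenvalue of the expected gossip matrix. Their rules give a positive confidence only when the estimated robustness exceeds the error bound. There are two reasons to expect that a much smaller margin is possible. First, a formula such as "the centroid stayed in the safe region between $k_2$ and $k_1$ slots ago" leaves the agents $k_1$ slots in which to refine their knowledge. Second, the verdict is one bit, so the agents need not reconstruct the trajectory.

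In this paper, we determine how much these two freedoms can give when messages have $B$ bits. In a wide workspace and for $B$ not too large, no delay brings the margin below order $u_{\max}\Gamma/(B\sqrt{\log N})$ (Theorem 1). With a polynomially long delay and window, the margin $u_{\max}\Gamma/B$ is attained up to logarithmic factors (Theorem 2). The latter quantity is at most $\rho_\infty/N$ on every network. Neither the long delay nor the long window can be dropped (Proposition 2). The results concern orders of growth: our lower-bound constant is very small, and we do not optimize the delay.

**Related Work.** Tracking bounds for dynamic average consensus are usually stated through a spectral gap [4]. Lower bounds for computation over links of finite capacity use single cuts [5], [6], successive cuts [7], or families of cuts obtained from metric embeddings [8]. The closest antecedent of $\Gamma$ is due to Yang, Grover and Kar [9], who show that mean-square distortions add along the links of a tree when a sum of Gaussian sources is reconstructed. In this paper, the network is arbitrary and only a Boolean verdict is required.

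For $m$ sites attached to a coordinator, square-root savings in tracking a count are known [10]. Woodruff and Zhang [11] prove an $\Omega(m)$ information bound for the $m$-party gap-majority problem. Bounds of order $mn$ are known when most of $n$ majority instances must be answered [11], [12]. An "always" formula asks only for the OR of the instances. Distributed data processing inequalities [13] treat a planted coordinate among independent ones, but to change a maximum, that coordinate must be shifted by about $\sqrt{\log n}$ standard deviations. Theorem 3 gives $\Omega(mn)$ for the OR, with a gap of order $\sqrt m$ and for all $m$ and $n$. To our knowledge, this bound is new.

Our proof borrows the conditioning and cut-and-paste method of Bar-Yossef et al. [14], the idea from [11] that a short transcript leaves a sum with most of its variance, and the monotonicity of total correlation under public discussion [15]. Our monitor uses Räcke's routing argument [16] and the partitions of Fakcharoenphol, Rao and Talwar [17]. Hierarchical averaging with dithered quantization appears in [18] for wireless networks.

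## II. SWARM MODEL AND SWARMSTL

### A. Dynamics and Features

We use the model of [1] with $N\ge2$ agents and the workspace $S=[-\ell,\ell]^2$, where $\ell\ge u_{\max}$. Agent $j$ has position $s^j(k)\in S$ and measurement $y^j(k)$, with

$$s^j(k+1)=s^j(k)+u^j(k),\qquad \|u^j(k)\|_\infty\le u_{\max},\qquad y^j(k)=s^j(k)+v^j(k).$$

The noises $v^j(k)$ are independent centered Gaussian vectors with $E\|v^j(k)\|^2\le v_{\max}$. A *motion* consists of initial positions and a rule for choosing the inputs. The rule may depend on everything that has happened so far.

A *generalized moment* is $T^P=\frac1N\sum_jP(s^j)$ for a polynomial $P$. An example is the centroid coordinate $\bar s_x$.

### B. SwarmSTL

Linear combinations of generalized moments are generalized moments, so an atomic proposition can be written as $T^P\le z$. Its robustness is $z-T^P$. The robustness $r(\phi,k)$ of a formula is obtained from those of its atomic propositions by sign changes, minima and maxima [2]. The formula holds if $r>0$ and fails if $r<0$. For "always in the past",

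$$r(\boxdot_{[k_1,k_2]}\psi,k)=\min_{k-k_2\le k'\le k-k_1}r(\psi,k').$$

We call $k_1$ the *delay* and $k_2-k_1$ the *window length*. A formula has *horizon* $h$ if its robustness at $k$ depends only on the slots in $[k-h,k+h]$. Changing each moment by at most $x$ on those slots changes the robustness by at most $x$. Our lower bounds use only

$$\phi_0=\boxdot_{[k_1,k_2]}(\bar s_x\le0).$$

## III. PROBLEM STATEMENT AND APPROACH

The agents are the nodes of a fixed connected graph.

**Assumption 1.** In each slot, independently of the past, at most one edge is active. Edge $e$ is active with probability $p_e\ge p_{\min}>0$, and its endpoints then send each other $B$ bits. Each agent knows the graph, the probabilities, the slot number, and its own inputs and measurements so far. Memory, computation and randomization are unrestricted.

The gossip matrix $W$ of [1] gives $p_{ij}=(W_{ij}+W_{ji})/N$. Messages in [1] are real numbers. We count bits because one real number can encode an entire trajectory.

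**Definition 1.** A monitor for $\phi$ has *margin* $\gamma>0$ and *error* $\varepsilon$ at agent $j$ if there is $k_0$ such that, for every motion and every $k\ge k_0$,

$$\Pr\big(|r(\phi,k)|\ge\gamma\text{ and the verdict of }j\text{ at slot }k\text{ is wrong}\big)\le\varepsilon .$$

**Problem 1:** Find a lower bound on the margin that holds for all monitors and all delays.

**Problem 2:** Construct a monitor that attains this bound.

For a set $C$ of agents, let $p(C)$ be the sum of $p_e$ over the edges with exactly one endpoint in $C$.

**Definition 2.** A family $\mathcal C$ is *admissible* if it consists of disjoint nonempty sets of at most $N/2$ agents each. The *bottleneck number* is

$$\Gamma=\max_{\mathcal C\text{ admissible}}\Big(\sum_{C\in\mathcal C}\beta(C)^2\Big)^{1/2},\qquad \beta(C)=\frac{|C|}{N\,p(C)} .$$

A group $C$ sends one bit to the rest of the swarm every $1/(Bp(C))$ slots on average. In that time it can move the centroid by $u_{\max}\beta(C)/B$. The following theorems show that these displacements add in quadrature. Throughout, $\log$ has base 2.

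**Theorem 1.** There is an absolute constant $c>0$ with the following property. Suppose $\ell\ge u_{\max}/(1-\lambda_2)$ and $B\le c\Gamma$. For all $0\le k_1\le k_2$, a monitor for $\phi_0$ with margin $\gamma$ and error $1/3$ at even one agent satisfies

$$\gamma\ge\frac{c\,u_{\max}\Gamma}{B\sqrt{\log N}} .$$

This holds even with exact measurements, shared randomness and open-loop motions.

**Theorem 2.** There is an absolute constant $c'$ with the following property. Let $\psi$ have horizon $h$ and $a\ge1$ atomic propositions, whose polynomials are $\mathcal L$-Lipschitz on $S$ in the maximum norm. Let $0<\varepsilon<1$ and

$$\Lambda=\log\frac{aBN(k_2+2)\ell}{\varepsilon\,p_{\min}u_{\max}} .$$

If $\min\{k_1,k_2-k_1\}\ge c'(h+1)(aN\Lambda/p_{\min})^{10}$, then $\boxdot_{[k_1,k_2]}\psi$ has a monitor with error $\varepsilon$ and margin $c'a\Lambda^3\mathcal L\,u_{\max}\Gamma/B$ at every agent.

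For $\phi_0$, the two bounds differ by a factor polylogarithmic in $N$ when the quantities in $\Lambda$ are polynomial in $N$. The next lemma compares them with (1).

**Lemma 1.** If $1\le|C|\le N/2$, then $p(C)\ge|C|(1-\lambda_2)$. Moreover,

$$\frac{\sqrt N}{2}\le\Gamma\le\frac{1}{\sqrt N(1-\lambda_2)} .$$

*Proof.* The expected gossip matrix is $I-\frac12\sum_{\{i,j\}}p_{ij}(e^i-e^j)(e^i-e^j)^T$. The Rayleigh quotient of the centered indicator of $C$ gives

$$1-\lambda_2\le \frac{p(C)}{2|C|(1-|C|/N)}\le \frac{p(C)}{|C|}.$$

The upper bound on $\Gamma$ follows because an admissible family has at most $N$ sets. For the lower bound, take all singletons and use $\sum_jp(\{j\})\le2$ and convexity. ∎

Hence $u_{\max}\Gamma\le\rho_\infty/N$. Also, the workspace condition of Theorem 1 holds whenever $\rho_\infty$ is at most the width $2\ell$ of the workspace.

Section IV solves Problem 1 by encoding a communication problem in the motion of disjoint groups. Section V solves Problem 2 by adding rounded trajectories along hierarchies of groups.

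## IV. LOWER BOUND ON THE MONITORING MARGIN

### A. A Communication Problem

Fix a sufficiently large absolute integer $K$, and let

$$M=20K,\qquad \delta=4e^{-K^2/2}.$$

Players are divided into two teams $I_1,I_2$. They have weights $\alpha_i\ge0$ with $\sum_{i\in I_\tau}\alpha_i^2=1$ for $\tau=1,2$. Player $i$ holds the row $X_i=(X_{i1},\dots,X_{in})$ of a matrix $X$ whose entries are multiples of $1/M$ in $[-M,M]$. Write

$$Y_{\tau t}=\sum_{i\in I_\tau}\alpha_iX_{it}.$$

The players share randomness $R$, independent of $X$, and write a bounded number of bits on a common board. The board and $R$ determine who writes next and when the protocol stops. Each bit is a function of $R$, the board and the writer's row. Let $\Pi$ be the final board, and let $b_i$ bound the expected number of bits written by player $i$ on every input.

The protocol *detects a large column* if, for each $t$, there is a function $g_t\in\{0,1\}$ of $R$, $\Pi$ and the rows of team 2 such that:

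- $\Pr(g_t=1)\le1/3$ for every $X$ with $Y_{1t'}+Y_{2t'}\le6K$ for all $t'$;
- $\Pr(g_t=1)\ge2/3$ for every $X$ with $Y_{1t}+Y_{2t}\ge7K$.

A protocol that decides whether some column is large is the special case in which all $g_t$ coincide.

**Theorem 3.** Every protocol that detects a large column satisfies $\sum_i\alpha_i^2b_i>2\delta n$.

With $m$ equal weights per team, this says that approximating the largest column sum within $K\sqrt m/3$ takes $\Omega(mn)$ bits. Writing down the whole input takes $O(mn)$ bits.

### B. Information Revealed About One Column

We need random inputs whose column sums never exceed $6K$. We obtain them by truncating independent entries, and then control the dependence that this creates. Entropies and divergences are in nats.

For $\lambda\in[0,4K]$, let $Q_\tau^\lambda$ be the following product law for the entries of team $\tau$ in one column. Entry $i$ is $1/M$ times the sum of $M^2$ independent signs of mean $\tanh(\lambda\alpha_i/M)$. Let $Y$ denote the team's weighted sum. Then $Q_\tau^\lambda$ is proportional to $e^{\lambda Y}Q_\tau^0$.

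The variable $Y$ is a weighted sum of independent signs whose squared weights sum to 1. Hoeffding's inequality, together with $0.98z\le\tanh z\le z$ on $[0,1/5]$, gives for $x\ge0$

$$\operatorname{Var}Y\le1,\qquad0.98\lambda\le EY\le\lambda,\qquad \Pr(\pm(Y-EY)\ge x)\le e^{-x^2/2}.\tag{2}$$

Define

$$\mu_\tau^\lambda=Q_\tau^\lambda(\,\cdot\mid Y\le5K),\qquad \mu_\tau^{\rm hi}=\mu_\tau^{4K},\qquad \mu_\tau^{\rm lo}=Q_\tau^0(\,\cdot\mid Y\le K).$$

For $d=(\tau,\lambda)$, let $\nu_d$ be the law of a column in which team $\tau$ draws from $\mu_\tau^\lambda$ and the other team independently draws from $\mu_{3-\tau}^{\rm lo}$. Let $Q_d$ be the corresponding law without truncation. By (2),

$$\nu_d\le(1-e^{-K^2/2})^{-2}Q_d\le(1+\delta)Q_d,\qquad\text{so}\qquad \mathrm{KL}(\nu_d\|Q_d)\le\delta.\tag{3}$$

Draw $D_1,\dots,D_n$ independently and uniformly from $\{1,2\}\times[0,4K]$. Given $D=(D_t)$, draw the columns independently with laws $\nu_{D_t}$. Every column satisfies $Y_{1t}+Y_{2t}\le6K$.

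Let $Z_t$ consist of $R$, $D$, $\Pi$ and the first $t-1$ columns. Let $P_t$ be the conditional law of column $t$ given $Z_t$. A further subscript $i$ denotes the marginal law of entry $i$. The *total correlation* $\mathrm{TC}(P)$ is the divergence of $P$ from the product of its marginals. It equals the sum of the marginal entropies minus the joint entropy, and it is at most $\mathrm{KL}(P\|Q)$ for every product law $Q$.

**Lemma 2.** For every protocol and every player $i$,

$$\sum_tE\,\mathrm{TC}(P_t)\le\delta n,\qquad \sum_tE\,\mathrm{KL}(P_{t,i}\|Q_{D_t,i})\le\delta n+b_i.$$

*Proof.* For side information $Z$, let $\Phi(Z)=\sum_iH(X_i|Z)-H(X|Z)$. The columns are independent given $(R,D)$, so (3) gives $\Phi(R,D)\le\delta n$.

Fix a value $z$ of $R$, $D$ and the current board, and suppose player $i$ writes the next bit $\omega$. Conditioning on $\omega$ decreases $\Phi$ by

$$\sum_{i'}I(X_{i'};\omega|z)-I(X;\omega|z).$$

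This is nonnegative, because $I(X_i;\omega|z)=H(\omega|z)=I(X;\omega|z)$. Therefore $\Phi(R,D,\Pi)\le\delta n$. By the chain rule and the fact that conditioning reduces entropy,

$$H(X|R,D,\Pi)=\sum_tH\big((X_{it})_i\,|Z_t\big),\qquad H(X_i|R,D,\Pi)\ge\sum_tH(X_{it}|Z_t).$$

The first inequality follows.

For the second, let $X_{-i}$ denote the other rows. By convexity of the divergence, adding $X_{-i}$ to $Z_t$ can only increase each term. By the chain rule, the resulting sum equals

$$I(X_i;\Pi|R,D,X_{-i})+E\,\mathrm{KL}\Big(\mathrm{Law}(X_i|D,X_{-i})\,\Big\|\bigotimes_tQ_{D_t,i}\Big).$$

Given $R$ and $X_{-i}$, the bits written by player $i$ form a prefix-free description of $\Pi$, so the first term is at most $b_i$. By the chain rule again, the second term is at most $E\,\mathrm{KL}(\bigotimes_t\nu_{D_t}\|\bigotimes_tQ_{D_t})\le\delta n$. ∎

Thus a short protocol leaves a typical column close to a product law. The next lemma shows that such a column keeps most of its variance.

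**Lemma 3.** Let $Q$ be a product law on $[-M,M]^I$, and let $Y=\sum_{i\in I}\alpha_ix_i$ with $\sum_{i\in I}\alpha_i^2\le1$. For every law $P$,

$$\operatorname{Var}_PY\ge\operatorname{Var}_QY-7M^2\sqrt{\mathrm{KL}(P\|Q)}.$$

*Proof.* Let $G=(Y-Y')^2/2$, where $Y'$ is an independent copy of $Y$. Under $Q\otimes Q$, the difference $Y-Y'$ is a sum of independent symmetric variables bounded by $2M\alpha_i$. Its fourth moment is at most $3(4M^2)^2$, so $EG^2\le12M^4$.

The Donsker–Varadhan inequality and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give, for $\theta>0$,

$$-\theta\operatorname{Var}_PY\le2\,\mathrm{KL}(P\|Q)+\ln E_{Q\otimes Q}e^{-\theta G}\le2\,\mathrm{KL}(P\|Q)-\theta\operatorname{Var}_QY+6\theta^2M^4 .$$

Divide by $\theta$, optimize over $\theta$, and use $2\sqrt{12}<7$. ∎

For $d=(\tau,\lambda)$, define $J_t(d)=\operatorname{Var}\big(E[Y_{\tau t}|Z_t]\ \big|\ D_t=d\big)$.

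**Corollary 1.** If $\sum_i\alpha_i^2b_i\le2\delta n$, then $EJ_t(D_t)\le28M^2\sqrt\delta$ for some $t$.

*Proof.* Let $D_t=d=(\tau,\lambda)$ and $Y=Y_{\tau t}$. Apply Lemma 3 to $P_t$ and the product of its marginals, and then to each pair $P_{t,i},Q_{d,i}$. This gives

$$\operatorname{Var}_{P_t}Y\ge\operatorname{Var}_{Q_d}Y-7M^2\Big(\sqrt{\mathrm{TC}(P_t)}+\sum_i\alpha_i^2\sqrt{\mathrm{KL}(P_{t,i}\|Q_{d,i})}\Big).$$

By (2) and (3), $\operatorname{Var}_{\nu_d}Y\le\operatorname{Var}_{Q_d}Y+\delta$. By the law of total variance,

$$J_t(d)=\operatorname{Var}_{\nu_d}Y-E[\operatorname{Var}_{P_t}Y\mid D_t=d].$$

The squared weights of both teams together sum to 2. Lemma 2 and Jensen's inequality therefore yield

$$\frac1n\sum_tEJ_t(D_t)\le\delta+7M^2\big(\sqrt\delta+2\sqrt{2\delta}\big)\le28M^2\sqrt\delta.\qquad∎$$

*Proof of Theorem 3.* Suppose $\sum_i\alpha_i^2b_i\le2\delta n$, and fix $t$ as in Corollary 1. Let $O=(R,(D_{t'})_{t'\ne t},\Pi)$. For $x,y\in\{\mathrm{lo},\mathrm{hi}\}$, consider the experiment in which column $t$ is drawn independently from $\mu_1^x\otimes\mu_2^y$ and the other columns are drawn as before. Let $\mathsf P_{x,y}$ be the law of $O$ in this experiment. We write $\|\cdot\|$ for total variation distance.

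*Step 1: raising one team.* The law of $O$ given column $t$ does not depend on $D_t$, and $\mu_\tau^\lambda$ is proportional to $e^{\lambda Y}\mu_\tau^0$. Hence, for every event $\mathcal A$ determined by $O$,

$$\Big|\frac{\partial}{\partial\lambda}\Pr(\mathcal A\mid D_t=(\tau,\lambda))\Big|=\big|\operatorname{Cov}(1_{\mathcal A},Y_{\tau t}\mid D_t=(\tau,\lambda))\big|\le\tfrac12\sqrt{J_t(\tau,\lambda)}.$$

The inequality is Cauchy–Schwarz, using that $\mathcal A$ is determined by $Z_t$. Also, $\|\mu_\tau^0-\mu_\tau^{\rm lo}\|\le\delta$ by (2). Integrating over $\lambda$ for both teams gives

$$\|\mathsf P_{\rm hi,lo}-\mathsf P_{\rm lo,lo}\|+\|\mathsf P_{\rm lo,hi}-\mathsf P_{\rm lo,lo}\|\le4K\,E\sqrt{J_t(D_t)}+2\delta\le\epsilon_K,$$

where $\epsilon_K=22KM\delta^{1/4}+2\delta$. Note that $\epsilon_K\to0$ as $K\to\infty$.

*Step 2: raising both teams.* Fix $R$ and $(D_{t'})_{t'\ne t}$. The inputs of the two teams are then independent, and the inputs that produce a given board $\pi$ form a product set. So the probability of $\pi$ in experiment $(x,y)$ factors as $f_x(\pi)f'_y(\pi)$.

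It follows that the Hellinger affinity $\mathrm{Aff}(\mathsf P,\mathsf P')=\int\sqrt{d\mathsf P\,d\mathsf P'}$ satisfies

$$\mathrm{Aff}(\mathsf P_{\rm lo,lo},\mathsf P_{\rm hi,hi})=\mathrm{Aff}(\mathsf P_{\rm hi,lo},\mathsf P_{\rm lo,hi}).$$

Total variation lies between $1-\mathrm{Aff}$ and $\sqrt{2(1-\mathrm{Aff})}$. Step 1 therefore gives $\|\mathsf P_{\rm lo,lo}-\mathsf P_{\rm hi,hi}\|\le\sqrt{2\epsilon_K}$, and

$$\|\mathsf P_{\rm lo,hi}-\mathsf P_{\rm hi,hi}\|\le\epsilon_K+\sqrt{2\epsilon_K}.\tag{4}$$

*Step 3: contradiction.* By the same factorization, the rows of team 2 have the same conditional law given $O$ in experiments $(\mathrm{lo},\mathrm{hi})$ and $(\mathrm{hi},\mathrm{hi})$. So the two values of $\Pr(g_t=1)$ differ by at most the right side of (4).

In the first experiment, all column sums are at most $6K$, and $\Pr(g_t=1)\le1/3$. In the second, (2) shows that each team's sum in column $t$ is below $3.5K$ with probability at most $(1+\delta)e^{-0.08K^2}$. Hence $\Pr(g_t=1)\ge2/3-4e^{-0.08K^2}$. This contradicts (4) when $K$ is a sufficiently large absolute constant. ∎

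### C. From Communication to Monitoring

We now turn each column into a short excursion of the swarm.

**Proposition 1.** Suppose $\ell\ge u_{\max}/(1-\lambda_2)$. Let $\mathcal C$ be a nonempty admissible family, and set $\bar p=\max_{C\in\mathcal C}p(C)$ and $w=\lfloor\delta/(3B\bar p)\rfloor$. For all $0\le k_1\le k_2$, a monitor for $\phi_0$ with margin $\gamma$ and error $1/3$ at some agent $j$ satisfies

$$\gamma>\frac{u_{\max}w}{70N}\Big(\sum_{C\in\mathcal C}|C|^2\Big)^{1/2}.$$

*Proof.* We may assume $w\ge1$. Put $\Sigma=\sum_{C\in\mathcal C}|C|^2$.

*Teams.* If some $C\in\mathcal C$ has $|C|^2\ge\Sigma/3$, take $C$ and its complement as two teams of one player each. Otherwise, add sets to the first team until their squared sizes sum to at least $\Sigma/3$, and put the remaining sets in the second team. In both cases the players are disjoint sets $C_i$ with $p(C_i)\le\bar p$, and

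$$\sigma_\tau:=\Big(\sum_{i\in I_\tau}|C_i|^2\Big)^{1/2}\ge\sqrt{\Sigma/3}.$$

Number the teams so that $j$ belongs to no set of team 1. Let $\alpha_i=|C_i|/\sigma_\tau$ for $i\in I_\tau$, and set $\sigma=\min\{\sigma_1,\sigma_2\}$ and $\Delta=u_{\max}w\sigma/(MN)$.

*Motion.* Take $n>k_1$, and take $k_0\ge k_2$ as in Definition 1. For $t=1,\dots,n$, define the triangular pulse

$$\chi_t(k)=\max\{0,\,1-|k-k_t^*|/w\},\qquad k_t^*=k_0+(2t-1)w.$$

At most one pulse is nonzero in each slot. Given $X$, every agent in $C_i$ with $i\in I_\tau$ has first coordinate

$$-6.5K\Delta+\frac{u_{\max}w\,\sigma}{M\sigma_\tau}\sum_tX_{it}\chi_t(k).$$

All other agents have first coordinate $-6.5K\Delta$, and the second coordinates are constant. The speeds are at most $u_{\max}$. By Lemma 1, the first coordinates have absolute value at most $2u_{\max}w\le u_{\max}/\bar p\le\ell$. The centroid is

$$\bar s_x(k)=\Delta\Big(\sum_t(Y_{1t}+Y_{2t})\chi_t(k)-6.5K\Big).$$

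If all column sums are at most $6K$, then $r(\phi_0,k)\ge K\Delta/2$ for all $k\ge k_0$. If column $t$ has sum at least $7K$, then $r(\phi_0,k_t^*+k_1)\le-K\Delta/2$.

*Simulation.* Let $R$ contain the edge activations, the measurement noises and all randomness of the monitor. Everything before slot $k_0$ is a function of $R$. From slot $k_0$ to slot $k_n^*+k_1$, player $i$ simulates the agents of $C_i$ and writes down every message that leaves $C_i$. Agents outside all the sets can be simulated from $R$ and the board. There are at most $3wn$ such slots, so we may take $b_i=3wnB\bar p\le\delta n$.

Let $g_t=1$ if agent $j$ reports a violation at slot $k_t^*+k_1$. This is a function of $R$, $\Pi$ and the rows of team 2. If $\gamma\le K\Delta/2$, the protocol detects a large column with $\sum_i\alpha_i^2b_i\le2\delta n$, contrary to Theorem 3. Hence $\gamma>K\Delta/2=u_{\max}w\sigma/(40N)$, and $40\sqrt3<70$ completes the proof. ∎

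*Proof of Theorem 1.* Take a family attaining $\Gamma$. Discard the sets with $\beta(C)<\Gamma/(2\sqrt N)$, which contribute at most $\Gamma^2/4$ to $\sum\beta(C)^2$. Discard also those with $p(C)>\delta/(3B)$. These contribute at most $(3B/\delta)^2$, which is at most $\Gamma^2/4$ if $c\le\delta/6$.

Each remaining set satisfies $1/(N\Gamma)\le p(C)\le\sqrt N/\Gamma$. Divide them into $O(\log N)$ classes within which $p(C)$ varies by at most a factor of 2. Some class has $\sum\beta(C)^2=\Omega(\Gamma^2/\log N)$. For this class, $w\ge\delta/(6B\bar p)$ and $|C|/N\ge\beta(C)\bar p/2$. Proposition 1 gives the theorem. ∎

### D. Short Delays and Short Windows

When the delay or the window is short, the links of the monitoring agent impose a further limit.

**Proposition 2.** Suppose $\ell\ge u_{\max}/(1-\lambda_2)$, and let $w=\lfloor1/(25Bp(\{j\}))\rfloor$. If $\min\{k_1,k_2-k_1\}\le w$, then a monitor for $\phi_0$ with margin $\gamma$ and error $1/3$ at agent $j$ has $\gamma>u_{\max}w/4$.

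*Proof.* Suppose $\gamma\le u_{\max}w/4$. Let all agents rest at first coordinate $-u_{\max}w/4$. While $j$ stays still, the others can produce a triangular pulse of half-width $w$ that raises $\bar s_x$ to $u_{\max}w/4$.

Suppose $k_1\le w$. The verdict $k_1$ slots after the peak must distinguish one pulse from no pulse. With probability at least $1-(2w+1)p(\{j\})>2/3$, agent $j$ has no exchange between the start of the pulse and this verdict. The two error probabilities thus sum to more than $2/3$, a contradiction.

Suppose $k_2-k_1\le w$. Encode $n$ independent fair bits by the presence or absence of $n$ consecutive pulses. The verdicts of $j$ recover each bit with error at most $1/3$. By Fano's inequality, $j$ must receive at least $0.081n$ bits in expectation. It receives at most $Bp(\{j\})(2wn+k_1)\le0.08n+Bk_1$ bits in expectation, a contradiction for large $n$. ∎

Some agent has $p(\{j\})\le2/N$. For that agent and $B\le N/50$, the bound is $\Omega(u_{\max}N/B)$.

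## V. A MONITOR THAT ATTAINS THE BOUND

The monitor divides time into blocks. For each block, one agent receives an estimate of the moments, evaluates $\psi$, and broadcasts a short summary. Different blocks use different routes, which spreads the load over the network.

### A. Routing Hierarchies

A *hierarchy* of depth $d$ is a sequence of nested partitions $\mathcal P_0,\dots,\mathcal P_d$ of the agents, from singletons to the whole swarm. Their sets are called *clusters*, and equal sets at different levels count as different clusters. A cluster is *small* if it has at most $N/2$ agents.

Each cluster has a *head* among its members. The clusters that are not small are nested, and we give them a common head, the *root*. Each small cluster has a simple path, possibly empty, from its head to the head of its parent. The *load* of an edge is the sum of $p(C)$ over the small clusters whose paths use it.

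We use the following theorem of [17]. For every metric on $N$ points with nonzero distances in $[2,2^d]$, there are random nested partitions $\mathcal P_0,\dots,\mathcal P_d$ as above such that the sets of $\mathcal P_i$ have diameter $O(2^i)$ and, for all points $x,y$,

$$E\sum_{i:\ \mathcal P_i\text{ separates }x,y}2^i=O(\log N)\operatorname{dist}(x,y).\tag{5}$$

The next lemma is Räcke's argument [16], with the depth recorded.

**Lemma 4.** There is a list of $m\le N^2$ hierarchies of depth $d=\lceil\log(3N/p_{\min})\rceil$ whose average load on each edge $e$ is at most $c_0p_e\log N$, where $c_0\ge1$ is absolute.

*Proof.* Let $(z_e)$ be a probability vector on the edges, and give edge $e$ the length $l_e=2+z_e/p_e$. Then $\sum_ep_el_e\le3$, and all nonzero distances lie in $[2,2^d]$. Draw the partitions in (5), choose heads as above, and use shortest paths. A cluster at level $i$ has a path of length $O(2^i)$, so

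$$E\sum_e\frac{z_e}{p_e}\,\mathrm{load}(e)\le E\sum_el_e\,\mathrm{load}(e)\le O(1)\,E\sum_i2^i\sum_{C\in\mathcal P_i}p(C)=O(\log N)\sum_ep_el_e.$$

By the minimax theorem, some mixture of hierarchies has expected load $O(p_e\log N)$ on every edge. By Carathéodory's theorem, at most $\binom N2+1\le N^2/2$ hierarchies are needed. List a hierarchy of weight $\omega$ exactly $\lfloor N^2\omega\rfloor$ times. The list has between $N^2/2$ and $N^2$ entries, so its average load is at most twice that of the mixture. ∎

### B. Rounding the Trajectories

Fix a hierarchy and signals $\theta^j(k)$ with $|\theta^j(k+1)-\theta^j(k)|\le U$. For a parameter $A\ge1$, give each small cluster the step

$$q_C=\frac{A\,|C|\,U}{B\,p(C)}.$$

Its head draws one uniform variable $\xi_C\in[0,1)$, used for all $k$, and computes

$$\hat f_C(k)=q_C\big\lfloor f_C(k)/q_C+\xi_C\big\rfloor .$$

Here $f_C=\theta^j$ for the cluster $\{j\}$ at level 0. At higher levels, $f_C$ is the sum of $\hat f_{C'}$ over the children $C'$ of $C$. The root adds $\hat f_C$ over the small clusters whose parents are not small, and divides by $N$. Call the result $\hat\eta$, and let $\eta=\frac1N\sum_j\theta^j$.

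**Lemma 5.** For each small cluster $C$, each $k$ and each $x>0$,

$$E|\hat f_C(k+1)-\hat f_C(k)|\le|C|U,\qquad \Pr\Big(|\hat\eta(k)-\eta(k)|>\frac{xAU\Gamma\sqrt d}{B}\Big)\le2e^{-2x^2}.$$

*Proof.* The map $z\mapsto\lfloor z+\xi\rfloor$ is nondecreasing and has mean $z$. Therefore $E|\lfloor z+\xi\rfloor-\lfloor z'+\xi\rfloor|=|z-z'|$. The first claim follows by induction on the level.

For the second, $N(\hat\eta-\eta)$ is the sum of $\hat f_C-f_C$ over all small clusters. Ordered by level, these terms are martingale differences, each confined, given the earlier dithers, to an interval of length $q_C$. The small clusters of one level form an admissible family, so $\sum_Cq_C^2\le d(ANU\Gamma/B)^2$. The Azuma–Hoeffding inequality gives the claim. ∎

We also have the deterministic bound

$$\Big|\hat f_C(k)-\sum_{j\in C}\theta^j(k)\Big|\le\sum_{C'}q_{C'}\le\frac{dN}{p_{\min}}\,q_C.\tag{6}$$

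### C. The Monitor

*Proof of Theorem 2.* Shift each polynomial and its threshold so that $P(0)=0$, and let $U=\mathcal Lu_{\max}$. For a sufficiently large absolute constant $c_1$, set

$$\kappa=\lceil c_1\Lambda\rceil,\qquad A=60c_0a\kappa\log N,\qquad T=h+\lceil A/p_{\min}\rceil,$$

$$\varrho=1+2AdN/p_{\min}^2,\qquad n=\lceil\kappa\varrho^2\rceil,\qquad F=nmT.$$

A *block* has $T$ slots. Its *extension* includes $h$ more slots on each side. A *frame* has $F$ slots, and each entry of the list in Lemma 4 is assigned to $n$ of its blocks. Since $d=O(\Lambda)$, the hypothesis gives, for large $c'$,

$$((d+1)N+2)F=O\big((h+1)a^3N^5\Lambda^{10}/p_{\min}^5\big)\le\min\{k_1,k_2-k_1\}.\tag{7}$$

*Signals.* Processing of frame $i$ begins at the start of frame $i+2$, when its extended blocks have ended. Each agent estimates its initial position by averaging $y^j(k')-\sum_{k''<k'}u^j(k'')$ over all past slots $k'$. It adds its known inputs to reconstruct its trajectory, clips the coordinates to $S$, and applies each polynomial. The resulting signals have increments at most $U$.

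The heads then draw fresh variables $\xi_C$ for every extended block and every polynomial. Conditionally on the history so far, the signals are fixed, so Lemma 5 applies even to closed-loop motions. Below, $\hat f_C$ denotes the value that would be computed if no transmission failed.

*Encoding.* A head encodes the integer sequence $\hat f_C/q_C$ by its first value, its unit jumps, and an end marker. A jump is specified by its slot and sign. By (6) and $T\le k_2$, each item fits in $\kappa$ bits. Since $TBp(C)/A\ge1$, Lemma 5 bounds the expected length by

$$\kappa\big(2+3TBp(C)/A\big)\le L_C:=5\kappa TBp(C)/A.$$

By (6), the length never exceeds $L_C+6\kappa TdN/p_{\min}\le\varrho L_C$.

For each list entry, small cluster and polynomial, the $n$ encodings from one frame are put in a packet of fixed length $\lceil2nL_C\rceil\le3nL_C$. These encodings are conditionally independent. By Hoeffding's inequality, the packet overflows with probability at most $e^{-2n/\varrho^2}\le e^{-2\kappa}$.

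*Summaries.* The root of a block computes an estimate of $r(\psi,k')$ for every slot $k'$ in the block, and *flags* the slots where the estimate is negative. It broadcasts the first and last flagged slots, or the absence of flags, along a fixed spanning tree. This takes $2\kappa$ bits per tree edge.

*Transmission.* Packets and summaries advance one edge per frame. We allot $N$ frames to each level and $N$ frames to the broadcast, and process successive frames in a pipeline. The schedule is periodic. By Lemma 4, the number of bits assigned to edge $e$ in any frame is at most

$$a\cdot\frac{15n\kappa TB}{A}\cdot mc_0p_e\log N+2\kappa nm\le\frac{BFp_e}{4}+\frac{BFp_e}{4}.$$

These bits are delivered if $e$ is active at least $Fp_e/2$ times in the frame. By the Chernoff bound, this fails with probability at most $e^{-Fp_e/8}\le e^{-\kappa/8}$. Missing or overflowing data are replaced by default values, so failures never change the schedule.

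*Verdict.* At slot $k$, an agent reports that the formula holds if no slot in $[k-k_2,k-k_1]$ is flagged. By (7), all summaries needed for this window are due by slot $k$. The window is longer than a block, so it meets each block in a prefix or a suffix. The first and last flagged slots therefore determine the verdict.

*Error.* Take $x=\sqrt\kappa$ in Lemma 5. The verdict at $k$ involves $2^{O(\Lambda)}$ packets, edge–frame pairs and estimated values, with an implied constant independent of $c_1$. For large $c_1$, the probability that any of them fails is at most $\varepsilon/2$.

The error in each estimated initial position is an average of at least $k-k_2$ independent noises. For all large $k$, uniformly over motions, the relevant position errors are therefore at most $u_{\max}\Gamma/B$, except with probability $\varepsilon/2$. Outside these events, every estimated robustness in the window has error at most

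$$\big(A\sqrt{d\kappa}+1\big)\frac{U\Gamma}{B}=O\Big(\frac{a\Lambda^3\mathcal Lu_{\max}\Gamma}{B}\Big).$$

The same bound holds for their minimum, which proves the theorem. ∎

## VI. CASE STUDY

We compare four networks in which a uniformly chosen agent contacts a uniformly chosen neighbor. The *spider* consists of a hub and $q$ paths of $q$ agents attached to it, so $N=q^2+1$. The table lists orders of growth. The spectral gaps follow from the standard Laplacian gaps of these graphs.

| Network | Diameter | $1/(1-\lambda_2)$ | $\rho_\infty/u_{\max}$ | $\Gamma$ |
|---|---|---|---|---|
| Complete graph | $1$ | $N$ | $N^{3/2}$ | $N^{1/2}$ |
| Square grid | $N^{1/2}$ | $N^2$ | $N^{5/2}$ | $N^{1/2}$ |
| Spider | $N^{1/2}$ | $N^2$ | $N^{5/2}$ | $N^{3/4}$ |
| Path | $N$ | $N^3$ | $N^{7/2}$ | $N$ |

For the complete graph, the value of $\Gamma$ follows from Lemma 1, and singletons attain its order. In the other networks $1/(2N)\le p_e\le2/N$, so $\beta(C)=\Theta(|C|/|\partial C|)$, where $\partial C$ is the set of edges leaving $C$. Let $|C|\le N/2$.

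- On the grid, the edge-isoperimetric inequality $|\partial C|\ge\sqrt{|C|}$ gives $\beta(C)^2=O(|C|)$. Thus $\Gamma^2=O(N)$, and singletons attain this order.
- On the spider, the side of the cut without the hub meets at least $|C|/q$ legs. Hence $|\partial C|\ge\max\{1,|C|/q\}$ and $\beta(C)^2=O(q|C|)$. Thus $\Gamma^2=O(q^3)$, and the legs attain this order.
- On the path, $\beta(C)=O(|C|)$. Thus $\Gamma=O(N)$, and one half of the path attains this order.

All these attaining families have $p(C)=\Theta(1/N)$. For fixed $B$, large $N$ and a wide workspace, Proposition 1 therefore gives $\gamma=\Omega(u_{\max}\Gamma/B)$ with no logarithmic loss.

Three conclusions follow for $\phi_0$ with fixed $B$, when the hypotheses of both theorems hold and the parameters are polynomial in $N$.

1. A grid of nearest neighbors achieves the margin of the complete graph, $u_{\max}\sqrt N$, up to logarithmic factors. By Proposition 2, both networks need a margin of order at least $u_{\max}N$ if the delay or the window is instead below a small multiple of $N$.
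2. The grid and the spider have diameters and spectral gaps of the same orders, but their optimal margins differ by $N^{1/4}$ up to logarithmic factors. Thus $\lambda_2$, which is the design objective in [1], does not determine the best margin.
3. Single cuts do not determine it either. On the spider, every single set has $\beta(C)=O(\sqrt N)$, and the family of all singletons also gives only $O(\sqrt N)$. The exponent $3/4$ comes from combining the legs.

## VII. CONCLUSION

In this paper, we have shown that the bottleneck number limits the margin of every SwarmSTL monitor with sufficiently short messages in a wide workspace, however long the monitor may wait. The limit already applies to a single "always" formula on the centroid. For "always" formulas with polynomially long delays and windows, hierarchical rounding attains it up to logarithmic factors and the dependence on the formula stated in Theorem 2. The exact logarithmic factors, and the shortest delay at which this margin can be reached, remain open.

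## REFERENCES

[1] R. Yan and A. Julius, "Distributed monitoring of robot swarms with swarm signal temporal logic," arXiv:2004.12473, 2020.

[2] R. Yan, Z. Xu, and A. Julius, "Swarm signal temporal logic inference for swarm behavior analysis," *IEEE Robotics and Automation Letters*, 2019.

[3] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, 2006.

[4] S. S. Kia et al., "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Systems Magazine*, 2019.

[5] O. Ayaso, D. Shah, and M. A. Dahleh, "Information theoretic bounds for distributed computation over networks of point-to-point channels," *IEEE Trans. Information Theory*, 2010.

[6] H.-I. Su and A. El Gamal, "Distributed lossy averaging," arXiv:0901.4134, 2009.

[7] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," arXiv:1509.00514, 2015.

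[8] A. Chattopadhyay, J. Radhakrishnan, and A. Rudra, "Topology matters in communication," *FOCS*, 2014.

[9] Y. Yang, P. Grover, and S. Kar, "Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling," arXiv:1601.06224, 2016.

[10] Z. Huang, K. Yi, and Q. Zhang, "Randomized algorithms for tracking distributed count, frequencies, and ranks," *PODS*, 2012.

[11] D. P. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," *STOC*, 2012.

[12] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," arXiv:1906.05832, 2019.

[13] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Computer and System Sciences*, 2004.

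[15] N. J. Cerf, S. Massar, and S. Schneider, "Multipartite classical and quantum secrecy monotones," *Physical Review A*, 2002.

[16] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *STOC*, 2008.

[17] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Computer and System Sciences*, 2004.

[18] M. Nokleby, W. U. Bajwa, R. Calderbank, and B. Aazhang, "Toward resource-optimal consensus over the wireless medium," arXiv:1208.3251, 2012.
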